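# Carathéodory's Theorem for the Single Machine Scheduling Polytope by Merging Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoeksma, Manthey and Uetz proved that any point of the single machine scheduling polytope for $n$ jobs with positive processing times can be written as a convex combination of at most $n$ vertices in $O(n^2)$ time, with arithmetic operations at unit cost. Their proof goes through zonotopes, a barycentric subdivision, and a method of Grötschel, Lovász and Schrijver. We prove the same theorem by a short induction on the number of jobs. If every job is placed where the given point prescribes, then two jobs overlap or touch. We merge them into one job, decompose the smaller instance, and split them again. Each split costs at most one additional vertex and $O(n)$ time. The proof uses no earlier result about the polytope.

## Introduction

Suppose that $n$ jobs with positive processing times $p_1,\dots,p_n$ are processed on one machine, from time $0$ on and without preemption or idle time. Each order of the jobs yields a vector of completion times, and the convex hull $C$ of these vectors is the single machine scheduling polytope. It lies in a hyperplane, so by Carathéodory's theorem each of its points is a convex combination of at most $n$ vertices. The *decomposition problem* is to compute such a combination from $p$ and the point.

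*Motivation.* A decomposition is a lottery over schedules with prescribed expected completion times. Such lotteries are needed to implement optimal mechanisms for sequencing problems [4]. Hoeksma, Manthey and Uetz [3] showed how to compute one in $O(n^2)$ time, which is the time needed to write down $n$ vertices. Our purpose is to give a simpler proof of their theorem.

*Related Work & Preliminaries.* Queyranne [8] determined the linear description and the faces of $C$. The general decomposition method of Grötschel, Lovász and Schrijver [2] follows the ray from a vertex through the given point to the boundary, and recurses on the face that it hits. In [3] this method is applied to a cell of the barycentric subdivision. The proof starts from Queyranne's face lattice, computes the centers of symmetry of all faces, and derives the inequalities and vertices of the cells. It then shows that the iterates stay in their cell, and converts the resulting combination of centers into one of vertices. We know of no other proof of the quadratic bound for arbitrary processing times. The case of unit processing times, the permutahedron, was solved earlier by Yasutake et al. [9]. Kletti, Renders and Loiseau [5] later adapted the method of [2] to the convex hull of the permutations of an arbitrary vector.

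As in [3], we count arithmetic operations and comparisons at unit cost.

*Contribution & Main Ingredients.* We prove the main theorem of [3] (Theorem 5 there, Theorem 4 here) by recursing on an instance with fewer jobs instead of on a face. Feasibility is then inherited for free, since every constraint for the merged instance is already a constraint for the original one. An averaging argument supplies a pair of jobs for which the merge can be undone. No faces, centers, subdivisions or rays are needed.

Several ingredients are borrowed. We take the use of half times for this problem from [3]. The algorithms of [3, 9] also sort the coordinates and gradually group neighbors, and the step length in [3] comes from comparing consecutive gaps, much as in our Lemma 1. However, they move the whole point until two coordinates coincide, whereas we merge any overlapping neighbors at once and leave the other coordinates alone. Composite jobs are classical in sequencing, see Lawler [6], and replacing two neighbors by their weighted mean is the pooling step of isotonic regression [1]. We keep the number of schedules small by the usual threshold decomposition of a point in a cube, as in [7].

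## 1. The Single Machine Scheduling Polytope

Let $N$ be a set of $n$ jobs with processing times $p_j>0$, and write $p(J)=\sum_{j\in J}p_j$. A *schedule* is an order of $N$. We identify it with its vector $v$ of *half times*,

$$v_j=\tfrac12p_j+\sum_{i\text{ before }j}p_i\,.$$

Let $Q$ be the convex hull of the schedules. Since $C=Q+p/2$, it suffices to decompose points of $Q$.

Call $x\in\mathbb R^N$ *feasible* if it satisfies Queyranne's constraints

$$\sum_{j\in J}p_jx_j\ \ge\ \tfrac12\,p(J)^2\quad\text{for all }J\subseteq N,\quad\text{with equality for }J=N. \tag{1}$$

For a schedule $v$, each pair of jobs in $J$ contributes the product of its processing times exactly once to $\sum_{j\in J}p_jv_j$. Hence

$$\sum_{j\in J}p_jv_j=\tfrac12\,p(J)^2+\sum_{\substack{j\in J,\ i\notin J\\ i\text{ before }j}}p_ip_j\,.$$

Thus every schedule is feasible, and by convexity so is every point of $Q$. Moreover, $v$ satisfies (1) with equality for its $n$ nonempty initial segments. These equations form a triangular system whose only solution is $v$, so every schedule is a vertex of $Q$. This is all that we need to know about $Q$.

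## 2. Merging and Splitting Jobs

In this section, let $n\ge2$, let $x$ be feasible, and number the jobs so that $x_1\le\dots\le x_n$. Picture job $j$ as an interval of length $p_j$ centered at $x_j$. The first lemma says that two neighboring intervals overlap or touch.

**Lemma 1.** *There are jobs $a$ and $b=a+1$ such that*

$$x_b-x_a\le\tfrac12(p_a+p_b)\,. \tag{2}$$

PROOF. Constraint (1) for $J=\{1\}$ gives $x_1\ge\frac12p_1$. Subtracting the constraint for $N\setminus\{n\}$ from the equation for $N$ gives $x_n\le p(N)-\frac12p_n$. Therefore

$$\sum_{j=1}^{n-1}(x_{j+1}-x_j)=x_n-x_1\ \le\ p(N)-\tfrac12p_1-\tfrac12p_n=\sum_{j=1}^{n-1}\tfrac12(p_j+p_{j+1})\,,$$

and some term on the left is at most the corresponding term on the right. □

Fix any such pair. To *merge* $a$ and $b$ is to put in their place a single job $m$ with

$$p_m=p_a+p_b\,,\qquad x_m=\frac{p_ax_a+p_bx_b}{p_m}\,. \tag{3}$$

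All other jobs keep their data. Denote the resulting instance with $n-1$ jobs by $(p',x')$.

**Lemma 2.** *The vector $x'$ is sorted, and it is feasible for the processing times $p'$.*

PROOF. It is sorted because $x_a\le x_m\le x_b$. By (3), neither side of (1) changes when $m$ is replaced by $a$ and $b$ in a set of jobs. So each constraint for $x'$, including the equation, is one that $x$ satisfies. □

To *split* $m$ in a schedule of the merged instance is to process $a$ and $b$ in the time slot of $m$, either in the order $ab$ or in the order $ba$. No other job moves. If $m$ has half time $h$, then the half times of $a$ and $b$ are

$$\left(h-\tfrac12p_b,\ h+\tfrac12p_a\right)\ \text{ for the order }ab,\qquad \left(h+\tfrac12p_b,\ h-\tfrac12p_a\right)\ \text{ for the order }ba. \tag{4}$$

The offsets from $h$ are the same in every schedule. In a convex combination, it therefore only matters how much weight each of the two orders receives in total. Define

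$$\theta=\frac12+\frac{x_b-x_a}{p_m}\,. \tag{5}$$

By $x_a\le x_b$ and (2), we have $\frac12\le\theta\le1$.

**Lemma 3.** *Let $x'$ be written as a convex combination of schedules. Split $m$ as $ab$ in terms of total weight $\theta$, and as $ba$ in all other terms. Then the resulting convex combination equals $x$.*

PROOF. Only the coordinates $a$ and $b$ need to be checked. The half times of $m$ have weighted mean $x_m$. By (4), (5) and (3), those of $a$ and $b$ have weighted means

$$\begin{aligned}
x_m-\left(\theta-\tfrac12\right)p_b&=\frac{p_ax_a+p_bx_b-p_b(x_b-x_a)}{p_m}=x_a\,,\\
x_m+\left(\theta-\tfrac12\right)p_a&=\frac{p_ax_a+p_bx_b+p_a(x_b-x_a)}{p_m}=x_b\,.\qquad\square
\end{aligned}$$

## 3. Decomposition Algorithm

A decomposition of $x'$ need not contain a set of terms of total weight exactly $\theta$. Algorithm 1 creates one by cutting a single term in two.

**Algorithm 1:** `DECOMPOSE`$(p,x)$

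**input:** positive processing times $p$ and a feasible, sorted vector $x$
**output:** a list of schedules with positive weights

1. If there is only one job, return its schedule with weight $1$.
2. Find neighbors $a,b$ that satisfy (2). Compute $(p',x')$ and $\theta$ by (3) and (5).
3. Let $L:=$ `DECOMPOSE`$(p',x')$, and let $\lambda_1,\lambda_2,\dots$ be its weights.
4. Find the smallest $t$ such that $\varepsilon:=\lambda_1+\dots+\lambda_t-\theta\ge0$.
5. If $\varepsilon>0$, insert a copy of the $t$-th schedule directly after it, and move weight $\varepsilon$ from the original to the copy.
6. Split $m$ as $ab$ in the first $t$ schedules and as $ba$ in the others. Return $L$.

**Theorem 4.** *Given $n$ jobs with positive processing times and any $x\in Q$, sorting $x$ and running Algorithm 1 expresses $x$ as a convex combination of at most $n$ vertices of $Q$ in $O(n^2)$ time.*

PROOF. By Section 1, $x$ is feasible and all schedules are vertices. We show by induction on $n$ that the algorithm writes every feasible, sorted $x$ as a convex combination of at most $n$ schedules.

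For $n=1$, the equation in (1) gives $x_1=\frac12p_1$, which is the only schedule. Let $n\ge2$. Line 2 succeeds by Lemma 1. By Lemma 2 and induction, line 3 writes $x'$ as a convex combination of at most $n-1$ schedules. Since $0<\theta\le1$, the index $t$ exists, and $\varepsilon<\lambda_t$ by its minimality. After line 5 there are at most $n$ terms, their weights are positive and sum to $1$, and the first $t$ weights sum to $\theta$. By Lemma 3, line 6 returns a decomposition of $x$.

For the running time, store each schedule as an array of half times with one cell for each of the $2n-1$ original and merged jobs. Lines 2 and 4 are linear scans, and lines 1 and 5 create at most one array. Line 6 writes two cells in each of at most $n$ arrays, using (4). So each of the $n$ levels of the recursion takes $O(n)$ time. The initial sorting takes $O(n\log n)$ time. □

The induction used only that $x$ is feasible. It therefore also reproves Queyranne's theorem [8] that (1) describes $Q$.

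As an example, let $p=(1,2,3)$ and $x=(2,\frac{11}4,\frac72)$. Merging jobs $1$ and $2$ gives $p_m=3$, $x_m=\frac52$ and $\theta=\frac34$. The recursive call returns the orders $(m,3)$ and $(3,m)$ with weights $\frac23$ and $\frac13$. Line 5 cuts the second weight into $\frac1{12}$ and $\frac14$. Line 6 then gives the orders $(1,2,3)$, $(3,1,2)$ and $(3,2,1)$, and indeed

$$x=\tfrac23\left(\tfrac12,2,\tfrac92\right)+\tfrac1{12}\left(\tfrac72,5,\tfrac32\right)+\tfrac14\left(\tfrac{11}2,4,\tfrac32\right).$$

The algorithm of [3] only outputs orders obtained from the sorted one by reversing disjoint blocks of consecutive jobs. The order $(3,1,2)$ is not of this form, so the two algorithms can give different decompositions.

## 4. Conclusions

The proof rests on two features of single machine scheduling. Two consecutive jobs affect the others exactly as one longer job does, and exchanging them shifts their half times by amounts that do not depend on their position in the schedule. The first feature gives the recursion. The second lets us choose freely which schedules receive which order, so that one new vertex per merge suffices. We do not address the question, raised in [3], of a combinatorial decomposition algorithm for arbitrary zonotopes.
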